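# Subexponential agnostic learning via subfunction counting for branching programs and threshold networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branching programs, Boolean formulas and threshold networks are basic hypothesis classes that resist Fourier methods. Their known learning algorithms take time exponential in the size of the model or in the number of inputs. We show that a function can be learned agnostically with membership queries whenever its subfunctions on each block of a partition are close to a short list of simple functions. The learner does not need to know the list. As a consequence, unrestricted branching programs and full-basis formulas of size $s$ on $n$ variables are agnostically learnable under product distributions in time $\mathrm{poly}(n)(s/\epsilon)^{O(\sqrt s)}$, where $\epsilon$ is the excess error. When every node may test an arbitrary halfspace, we obtain time $\mathrm{poly}(n)2^{(s/\epsilon)^{2/3+o(1)}}$ under the uniform distribution. This includes networks with one hidden layer of $s$ threshold units and arbitrary real weights.

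## 1. Introduction

Many classifiers apply simple tests to the input and then combine the outcomes. Decision diagrams and tree ensembles test single coordinates, while threshold networks test linear inequalities. In agnostic learning with membership queries, the learner can evaluate an arbitrary target $h:\{\pm1\}^n\to\{\pm1\}$ and must return a classifier $g$ with

$$
\Pr_{x\sim\mu}[g(x)\ne h(x)]\le \min_{f\in\mathcal F}\Pr_{x\sim\mu}[f(x)\ne h(x)]+\epsilon, \tag{1}
$$

where $\mathcal F$ is the hypothesis class and $\mu$ is the input distribution.

The usual route to (1) is approximation by sparse or low-degree polynomials (Gopalan et al., 2008; Kalai et al., 2008). For De Morgan formulas of size $s$, degree $O(\sqrt s)$ suffices at constant accuracy (Reichardt, 2011). This route is closed for general branching programs and for formulas with XOR gates. Both compute the inner product modulo two in linear size, and its Fourier spectrum is flat.

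Servedio and Tan (2017) obtained nontrivial algorithms for these two classes, with running time $2^{n-n^{\delta}}$ for size $n^{1.99}$. To our knowledge, it has remained open whether time $\mathrm{poly}(n)2^{s^{1-c}}$ is possible for some $c>0$, even without noise and under the uniform distribution. The same question arises for threshold networks with $s$ hidden units and arbitrary weights. There, the query algorithm of Gopalan et al. (2012) takes time $O((ns/\epsilon)^{s+1})$ in the noiseless case.

We answer both questions affirmatively, in the agnostic model. Firstly, we prove a general learning theorem in terms of the number $N$ of approximate subfunctions on each of $r$ blocks. The running time is polynomial in $N$, and only $\log N$ is raised to a power depending on $r$. Secondly, we apply it to branching programs and full-basis formulas. For size $n^{1.99}$ and fixed $\epsilon$, the time becomes $2^{O(n^{0.995}\log n)}$. Thirdly, we prove a subfunction bound for halfspace tests that is independent of the dimension and of the weights. It gives the exponent $2/3+o(1)$ for threshold networks and for branching programs with halfspace tests.

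**Notations.** We write $\langle f,g\rangle=\mathbb E_\mu[fg]$ and $\|f\|_p=(\mathbb E_\mu|f|^p)^{1/p}$. Functions of a subset of the variables use the corresponding marginal. For a block $B\subseteq[n]$, write $x=(z,y)$ with $z=x_B$, and let $f_y(z)=f(z,y)$ be the subfunction at $y$. The map $\mathrm{clip}$ truncates a real number to $[-1,1]$. A halfspace is the sign of an affine function, with $\mathrm{sign}(0)=1$. For a matrix $A$, let $\|A\|_{S_4}=(\mathrm{tr}(AA^\top AA^\top))^{1/4}$. The symbol $\log$ denotes the binary logarithm.

## 2. Related works

**Learning from lower bound methods.** Counting subfunctions on disjoint blocks is the lower bound method of Nechiporuk (1966). The closest earlier work is Servedio and Tan (2017), who first turned that method into learning algorithms. Their algorithms are distribution-free and assume noiseless labels. Ours need a product distribution, tolerate arbitrary labels, and have an exponent that is $o(n)$.

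Other algorithms with savings over $2^n$ appear in Kabanets et al. (2020), Karchmer (2024) and Chen et al. (2026). The conversion of natural proofs into learners by Carmosino et al. (2016) increases circuit size by polynomial factors, which quadratic lower bounds cannot absorb. Our square-root exponent is the learning counterpart of the generators of Impagliazzo et al. (2012), from whom we borrow the separate treatment of heavy variables. Freezing threshold gates by anti-concentration follows Kane and Williams (2016).

**Agnostic learning.** Polynomial regression learns functions of $s$ halfspaces under the uniform distribution in time $n^{\mathrm{poly}(s/\epsilon)}$ (Kalai et al., 2008). For Gaussian inputs, queries give time $\mathrm{poly}(n)2^{\mathrm{poly}(s/\epsilon)}$ (Diakonikolas et al., 2024). Recent preprints study halfspace compositions from random examples (arXiv:2612.42369) and DNF formulas with queries (arXiv:2612.45248). Unlike DNF formulas, our classes contain parities of $\Omega(s)$ variables.

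**Techniques.** Our clipped updates follow Zinkevich (2003), Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Sampling one argument of a function and then choosing a best response occurs in the study of free games (Aaronson et al., 2014). Samples arranged in product grids occur in high-arity learning (Coregliano and Malliaris, 2024), and we claim no priority for that device. Lemma 1 uses the classical trace argument for triangular truncation (Gohberg and Krein, 1970). Lemma 2 adapts the sequential compression of Oseledets (2011) and Bakshi et al. (2025).

## 3. Problem setup

Let $\mu$ be a product distribution on $\{\pm1\}^n$ with known, nondegenerate marginals. Throughout, $0<\epsilon\le1/2$ and $s\ge2$. We count real arithmetic operations and comparisons, and charge polynomial time for diagonalizing a symmetric matrix. A *circuit* uses these operations and makes no queries.

**Definition 1 (Agnostic learning).** A class $\mathcal F$ is agnostically learnable in time $T$ if a randomized algorithm with query access to any $h:\{\pm1\}^n\to\{\pm1\}$ runs in time $T$ and, with probability at least $2/3$, returns a circuit $g$ satisfying (1).

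Our hypotheses have the form $f=F(\sigma_1,\dots,\sigma_s)$. The *tests* $\sigma_j$ are literals or halfspaces, and may repeat. The *combiner* $F:\{\pm1\}^s\to\{\pm1\}$ is of one of the following types.

- **Ensemble of branching programs.** A branching program is a directed acyclic graph with a source and real-valued sinks. Each inner node has two outgoing edges, and its own argument of $F$ selects one. The combiner is the sign of a constant plus a sum of such programs, with $s$ inner nodes in total.
- **Formula.** This is a binary tree with $s$ leaves and arbitrary two-input Boolean gates.
- **Nondeterministic or parity program.** This is a directed acyclic graph with permanent edges and $s$ further edges, each present when its argument is $1$. The output records whether a source-to-sink path exists, or whether the number of such paths is odd.

The first type includes ordinary branching programs, with no restriction on width, order or repeated reading. It also includes weighted tree ensembles. If each program has one inner node and the tests are halfspaces, it is a threshold network with one hidden layer.

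Let $\mathcal C_q$ denote the functions $G(\sigma_1,\dots,\sigma_q)$ on a block, where the $\sigma_j$ are halfspaces and $G:\{\pm1\}^q\to[-1,1]$ is arbitrary.

**Definition 2 (Subfunction covering error).** For $f:\{\pm1\}^n\to[-1,1]$ and a block $B$, let

$$
\Delta_B(f;q,N)=\inf_{\mathcal D\subseteq\mathcal C_q,\ 1\le|\mathcal D|\le N}\ \mathbb E_y\min_{c\in\mathcal D}\|f_y-c\|_1 .
$$

We use three known results. The first is obtained by summing the inequality

$$
\|g-\mathrm{clip}(p+\eta v)\|_2^2\le\|g-p\|_2^2-2\eta\langle g-p,v\rangle+\eta^2, \tag{2}
$$

which holds whenever $|g|\le1$ and $\|v\|_2\le1$.

**Proposition 1** (Zinkevich, 2003). *Let $p_1=0$ and $p_{j+1}=\mathrm{clip}(p_j+\eta v_j)$, where $\eta>0$ and $\|v_j\|_2\le1$. If $J\ge\eta^{-2}$ and $|g|\le1$, then $J^{-1}\sum_{j=1}^J\langle g-p_j,v_j\rangle\le\eta$.*

**Proposition 2** (Erdős, 1945; the Berry–Esseen theorem, see Feller, 1971). *Let $\ell$ be affine, $x$ uniform, $\theta>0$ and $t,\Lambda\ge1$. Suppose that either*

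1. *at least $t$ weights of $\ell$ have modulus at least $\theta$, or*
2. *some weights of $\ell$, each of modulus at most $\theta$, have squares summing to at least $t\theta^2$.*

*Then $\Pr[|\ell(x)|<\Lambda\theta]\le C_0\Lambda/\sqrt t$ for an absolute constant $C_0\ge1$.*

**Proposition 3** (Lovett et al., 2020, Theorem 1.1, applied to a DNF). *Consider a family of subcubes, each fixing at most $\kappa\ge1$ coordinates. For every $L\ge1$, some subfamily of size $(2+L/\kappa)^{O(\kappa)}$ covers their union except for a set of uniform measure at most $2^{-L}$.*

We also use the Chernoff bound in this form: a sum of independent $[0,1]$-valued variables with mean at most $t/6$ is at least $t$ with probability at most $2^{-t}$.

## 4. Main results

All proofs are in Appendix A.

### 4.1. Learning functions with few subfunctions

We begin with a single block of $m$ variables. For $1\le t\le m$, write $z=(\alpha,\beta)$, where $\alpha$ consists of the first $t$ variables. For a function $e$ on the block, let $[e]_t$ be the matrix with entries $\sqrt{\mu(\alpha)\mu(\beta)}\,e(\alpha,\beta)$.

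**Lemma 1.** *For every $c\in\mathcal C_q$, every $e$ and every $t$,*

$$|\langle e,c\rangle|\le7^{q/2}\|[e]_t\|_{S_4}.$$

**Lemma 2.** *Given $\eta,\zeta\in(0,1)$ and queries to $\phi:\{\pm1\}^B\to[-1,1]$, one can compute in time $(n2^q/(\eta\zeta))^{O(1)}$ a circuit $v$ with $\|v\|_2\le1$ such that, with probability at least $1-\zeta$,*

$$\langle\phi,v\rangle\ge\sup_{c\in\mathcal C_q}|\langle\phi,c\rangle|-\eta.$$

When blocks are combined, the numbers of labels used per subfunction are multiplied. Lemma 2 uses too many labels to be run on every subfunction. We therefore run it only on a sample of subfunctions and build a codebook that serves all the others.

**Lemma 3.** *Given a block $B$, $\eta\in(0,1)$ and queries to $\phi:\{\pm1\}^n\to[-1,1]$, one can compute in time $(nN2^q/\eta)^{O(1)}$ circuits $u_1,\dots,u_M:\{\pm1\}^B\to[-1,1]$, where $M=\lceil4N/\eta^2\rceil$, with the following property. For every $\mathcal D\subseteq\mathcal C_q$ with $1\le|\mathcal D|\le N$,*

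$$
\Big(\mathbb E_y\max_{c\in\mathcal D}|\langle\phi_y,c\rangle|\Big)^2\le\mathbb E\,\mathbb E_y\max_{a\le M}|\langle\phi_y,u_a\rangle|+15\eta .
$$

*The outer expectation is over the algorithm's randomness.*

The codebook need not approximate any member of $\mathcal D$. It only has to correlate with $\phi_y$, on average, when $\mathcal D$ does. Choosing from it takes a number of labels logarithmic in $M$.

**Lemma 4.** *Given a block $B$, $\delta\in(0,1)$ and queries to $g,b:\{\pm1\}^n\to[-1,1]$, one can compute in time $(nN2^q/\delta)^{O(1)}$ a list $Z$ of $O(\delta^{-8}\log(2N/\delta))$ points of $\{\pm1\}^B$ and a circuit $\Phi$ with the following property. The function*

$$
g'(z,y)=\Phi\big(z,\ b(z,y),\ (g(z',y),b(z',y))_{z'\in Z}\big) \tag{3}
$$

*takes values in $[-1,1]$, and every $f:\{\pm1\}^n\to[-1,1]$ satisfies*

$$
\mathbb E\langle g-g',f-b\rangle\le\delta+2\Delta_B(f;q,N).
$$

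Thus $g'$ reads $g$ only at points whose $B$-part lies in $Z$. It still preserves the advantage of any competitor $f$ over the current predictor $b$. These errors add when the lemma is applied to one block after another, which leads to the general theorem.

**Theorem 1.** *Given a partition $B_1,\dots,B_r$ of $[n]$, positive integers $q,N$ and queries to $h$, one can compute in time*

$$
(nN2^q)^{O(1)}\Big(\frac{r\log(2N)}{\epsilon}\Big)^{O(r)} \tag{4}
$$

*a circuit $\bar b:\{\pm1\}^n\to[-1,1]$ such that, for every $f:\{\pm1\}^n\to[-1,1]$,*

$$
\mathbb E\langle h,\bar b\rangle\ge\langle h,f\rangle-\epsilon-2\sum_{i=1}^r\Delta_{B_i}(f;q,N).
$$

The factor $(\log N)^{\Omega(r)}$ is necessary. Indeed, if each block has $\log\log N$ variables, then every Boolean function has at most $N$ subfunctions per block, and its truth table has $(\log N)^r$ entries.

In applications a suitable partition is unknown. We use a *random partition*, which places each variable independently in a uniformly chosen block.

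**Lemma 5.** *Suppose that for every $f\in\mathcal F$, with probability at least $\pi$ over a random partition into $r$ blocks, there is $f':\{\pm1\}^n\to[-1,1]$ with*

$$
\|f-f'\|_1+2\sum_{i=1}^r\Delta_{B_i}(f';q,N)\le\epsilon/2. \tag{5}
$$

*Then $\mathcal F$ is agnostically learnable in time $\pi^{-O(1)}$ times (4).*

### 4.2. Branching programs and formulas

Let $\nu_F(q)$ be the maximum, over sets $Q$ of at most $q$ arguments, of the number of functions obtained from $F$ by fixing the arguments outside $Q$. The following bounds come from Nechiporuk's counting argument (see Jukna, 2012).

**Lemma 6.** *For $q\ge1$, the number $\nu_F(q)$ is at most $(6s)^{3q}$ for ensembles, $16^q$ for formulas, and $2^{(q+1)^2}$ for nondeterministic or parity programs.*

**Theorem 2.** *Let the $s$ tests be literals, and put $\lambda=\log(s/\epsilon)$. Under $\mu$, each of the following classes is agnostically learnable in time $(ns/\epsilon)^{O(1)}2^{O(E)}$.*

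| Class | $E$ |
|---|---|
| Branching programs and their ensembles | $\lambda\sqrt s$ |
| Formulas | $\sqrt{s\lambda}$ |
| Nondeterministic or parity programs | $(s\lambda)^{2/3}$ |

For fixed $\epsilon$, these times are $2^{o(n)}$ when $s$ is respectively $o(n^2/\log^2n)$, $o(n^2/\log n)$ and $o(n^{3/2}/\log n)$. These are the full ranges of Nechiporuk's lower bounds for the three models, including the logarithmic factors.

### 4.3. Halfspace tests and threshold networks

With $r=N=1$, Lemma 5 already learns any function of $s$ halfspaces in time $\mathrm{poly}(n/\epsilon)2^{O(s)}$. Going below this requires most tests to be nearly constant on a block once the other variables are fixed.

A bound on the expected number of nonconstant tests is not enough. The tests may be strongly correlated, and (5) adds the failure probabilities of all $r$ blocks. We handle this by setting the competitor to zero on a few slabs. This removes almost all inputs that are close to many thresholds, and its cost is paid only once.

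**Lemma 7.** *Let $\mu$ be uniform, let $R=s/\epsilon$ exceed a suitable absolute constant, and suppose $r=\lceil R^{2/3}\rceil\le n$. There are $q$ and $N$, depending only on $R$, with $q+\log N\le R^{2/3+o(1)}$ and the following property. If the $\sigma_j$ are halfspaces and $\nu_F(t)\le(6s)^{3t}$ for all $t\ge1$, then $f=F(\sigma_1,\dots,\sigma_s)$ satisfies the hypothesis of Lemma 5 with $\pi=1/2$.*

**Theorem 3.** *Under the uniform distribution, ensembles of branching programs and formulas with $s$ halfspace tests are agnostically learnable in time*

$$n^{O(1)}\,2^{(s/\epsilon)^{2/3+o(1)}},$$

*where $o(1)$ tends to zero as $s/\epsilon\to\infty$. In particular, this holds for threshold networks with one hidden layer of $s$ units and arbitrary real weights.*

For fixed $\epsilon$ and $c>0$, the time is $2^{o(n)}$ up to $s=n^{3/2-c}$. This corresponds to the gate lower bound of Kane and Williams (2016). The learned codebook is what keeps $n$ out of the exponent. Describing a subfunction from scratch requires all its weights, whereas identifying it among the subfunctions of one network takes only $R^{2/3+o(1)}$ bits.

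## 5. Conclusion

A bound on the number of approximate subfunctions gives an agnostic query algorithm, even when those subfunctions are unknown. This yields subexponential learning of general branching programs, full-basis formulas and one-hidden-layer threshold networks. The learners are improper, and their output circuits may be as large as their running times. We do not prove that the exponents are optimal.

## Appendix A. Proofs

**Proof of Lemma 1.** We first show that every halfspace $\sigma$ satisfies

$$\|[\sigma e]_t\|_{S_4}\le\sqrt6\,\|[e]_t\|_{S_4}. \tag{6}$$

There are real functions $a,b$ such that $\sigma(\alpha,\beta)=1$ exactly when $a(\alpha)\le b(\beta)$. Sort the row and column indices together by these values, putting rows first in ties. Then $\alpha$ precedes $\beta$ exactly when $\sigma(\alpha,\beta)=1$. Set

$$
A=\begin{pmatrix}0&[e]_t\\ [e]_t^\top&0\end{pmatrix},\qquad
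D=\begin{pmatrix}0&[\sigma e]_t\\ -[\sigma e]_t^\top&0\end{pmatrix}.
$$

In the sorted order, $A+D$ is strictly upper triangular and $A-D$ is strictly lower triangular. Their fourth powers have trace zero. Adding the two identities gives

$$
\mathrm{tr}(A^4)+\mathrm{tr}(D^4)+4\,\mathrm{tr}(A^2D^2)+2\,\mathrm{tr}(ADAD)=0 .
$$

The first two terms equal $\|A\|_{S_4}^4$ and $\|D\|_{S_4}^4$. Hölder's inequality for Schatten norms therefore gives $\|D\|_{S_4}^4\le6\|A\|_{S_4}^2\|D\|_{S_4}^2$. The nonzero singular values of $A$ and $D$ are those of $[e]_t$ and $[\sigma e]_t$, each repeated twice. This proves (6).

Now expand $c=\sum_{S\subseteq[q]}\widehat G(S)\prod_{j\in S}\sigma_j$, where $\sum_S\widehat G(S)^2\le1$. Any function $e'$ satisfies $|\mathbb Ee'|\le\|[e']_t\|_{\mathrm{op}}\le\|[e']_t\|_{S_4}$. By (6) and Cauchy–Schwarz,

$$
|\langle e,c\rangle|\le\sum_S|\widehat G(S)|\,6^{|S|/2}\|[e]_t\|_{S_4}\le7^{q/2}\|[e]_t\|_{S_4}.\qquad\square
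$$

**Proof of Lemma 2.** Let $m=|B|$, and define $\tau$ by $n7^{q/2}(3\tau)^{1/4}=\eta/2$. We construct subspaces $V_t\subseteq L^2(z_1,\dots,z_t)$ with explicit orthonormal bases, starting from $V_0=\mathbb R$.

Given $V_{t-1}$, let $v_1,\dots,v_d$ be a product orthonormal basis of $V_t^+=V_{t-1}\otimes L^2(z_t)$. Define

$$
\Sigma_{ab}=\mathbb E\big[\phi(\alpha,\beta)\phi(\alpha',\beta)v_a(\alpha)v_b(\alpha')\big],
$$

where $\alpha,\alpha',\beta$ are independent. This matrix is positive semidefinite and has trace at most $1$. Each random variable inside the expectation has second moment at most $1$. By Chebyshev's inequality, polynomially many queries give a symmetric estimate $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma\|_{\mathrm{op}}\le\tau$, except with probability $\zeta/(m+1)$.

Let $V_t\subseteq V_t^+$ be spanned by the eigenvectors of $\widehat\Sigma$ with eigenvalue at least $2\tau$. If the estimate is accurate, then $\dim V_t\le1/\tau$. If this dimension bound fails, stop and output zero.

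Assume that all estimates are accurate. Let $P_t$ be the orthogonal projection onto $V_t\otimes L^2(z_{t+1},\dots,z_m)$, and put $e_t=(P_{t-1}-P_t)\phi$. The nonzero eigenvalues of $[e_t]_t[e_t]_t^\top$ are those of the compression of $\Sigma$ to the orthogonal complement of $V_t$ in $V_t^+$. They are at most $3\tau$ and sum to at most $1$. Hence $\|[e_t]_t\|_{S_4}^4\le3\tau$. Since $\phi=P_m\phi+\sum_te_t$, Lemma 1 gives

$$|\langle\phi,c\rangle|\le\|P_m\phi\|_2+\eta/2\qquad\text{for all }c\in\mathcal C_q.$$

Finally, estimate the coefficient vector of $P_m\phi$ to Euclidean error $\eta/4$, with failure probability $\zeta/(m+1)$. Output the corresponding function normalized to unit norm, or zero if the estimate is zero. Its correlation with $\phi$ is at least $\|P_m\phi\|_2-\eta/2$. It is evaluated by multiplying $m$ matrices of dimension at most $2/\tau$. $\square$

**Proof of Lemma 3.** Draw independent $y_1,\dots,y_M$, write $\phi_a=\phi_{y_a}$, and initialize $u_a=0$. Repeat the following pass.

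1. For each $a$, apply Lemma 2 to $(\phi_a-u_a)/2$ with accuracy $\eta/2$, obtaining $v_a$.
2. For each $a$ and each $v\in\{v_a,\pm u_1,\dots,\pm u_M\}$, estimate $\langle\phi_a-u_a,v\rangle$ to within $\eta$.
3. If some estimate is at least $2\eta$, choose one such pair and replace $u_a$ by $\mathrm{clip}(u_a+\eta v)$. Otherwise stop.

If all subroutines succeed, (2) shows that each update decreases $\sum_a\|\phi_a-u_a\|_2^2$ by at least $\eta^2$. The procedure then stops within $M/\eta^2+1$ passes. We impose this cap in every case.

The variables sampled in step 2 have second moment at most $4$. Thus the total failure probability can be made at most $\eta$ within the stated time. The $u_a$ are outputs of one circuit, whose size grows additively with each update. On success, for all $a,b$ and all $c\in\mathcal C_q$,

$$
|\langle\phi_a-u_a,u_b\rangle|\le3\eta,\qquad|\langle\phi_a-u_a,c\rangle|\le4\eta. \tag{7}
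$$

Fix $\mathcal D$. Partition the values of $y$ into nonempty cells $Y_c$, according to a maximizer $c\in\mathcal D\cup(-\mathcal D)$ of $\langle\phi_y,c\rangle$. Put

$$\pi_c=\Pr[Y_c],\qquad\bar\phi_c=\mathbb E[\phi_y\mid Y_c],\qquad\gamma_c=\langle\bar\phi_c,c\rangle\in[0,1].$$

Let $M_c$ count the indices $a$ with $y_a\in Y_c$. Let $\hat\phi_c$ and $\hat u_c$ be the averages of $\phi_a$ and $u_a$ over these indices, both taken to be zero if $M_c=0$. Write $d_c=\|\hat\phi_c-\bar\phi_c\|_2$.

Independence gives $\mathbb E[d_c^2\mid M_c]\le2/(M_c+1)$. Since $M_c$ is binomial, $\mathbb E[1/(M_c+1)]\le1/(M\pi_c)$. There are at most $2N$ cells, so

$$
\sum_c\pi_c\,\mathbb Ed_c\le\Big(\sum_c\pi_c\,\mathbb Ed_c^2\Big)^{1/2}\le\sqrt{4N/M}\le\eta. \tag{8}
$$

On success, the second inequality in (7) gives $\|\hat u_c\|_2\ge\langle\hat u_c,c\rangle\ge\gamma_c-d_c-4\eta$. Hence $\|\hat u_c\|_2^2\ge\gamma_c^2-2d_c-8\eta$. Averaging the first inequality in (7) over pairs of indices in the cell then gives

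$$
\langle\bar\phi_c,\hat u_c\rangle\ge\langle\hat\phi_c,\hat u_c\rangle-d_c\ge\|\hat u_c\|_2^2-3\eta-d_c\ge\gamma_c^2-3d_c-11\eta .
$$

The left side is at most $\mathbb E_y[\max_a|\langle\phi_y,u_a\rangle|\mid Y_c]$. Average over the cells, and use (8) and $\sum_c\pi_c\gamma_c^2\ge(\sum_c\pi_c\gamma_c)^2$. The failure event costs at most a further $\eta$, for a total of $15\eta$. $\square$

**Proof of Lemma 4.** Put $\eta=\delta^2/100$, $J=\lceil\eta^{-2}\rceil$ and $p_1=0$. For $j=1,\dots,J$, do the following.

1. Apply Lemma 3 to $\phi^j=(g-p_j)/2$, obtaining $u_1,\dots,u_M$.
2. Draw a fresh list $Z_j$ of $m_0=\lceil8\eta^{-2}\ln(2M+2)\rceil$ independent points from the marginal on $B$.
3. For every $y$, define $v_j(\cdot,y)$ as the first member of $(\pm u_1,\dots,\pm u_M,\pm b_y)$ with largest empirical correlation with $\phi^j_y$ on $Z_j$.
4. Define $p_{j+1}=\mathrm{clip}(p_j+\eta v_j)$.

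Let $Z$ be the concatenation of the $Z_j$, and put $g'=J^{-1}\sum_{j=1}^Jp_j$. Steps 3 and 4 are definitions that are evaluated only when needed. To evaluate $p_j(z,y)$, run them for this $y$ on $z$ and the points drawn so far. This gives the form (3), supplies the queries in step 1, and proves the time bound.

Let $\rho_j=\mathbb E_y\max_v\langle\phi_y^j,v\rangle$, with the maximum taken over the list in step 3. Condition on everything before $Z_j$ is drawn. For each fixed $y$, Hoeffding's maximal inequality shows that the expected correlation of the empirical maximizer is within $\sqrt{2\ln(2M+2)/m_0}\le\eta/2$ of the maximum. Proposition 1 gives $J^{-1}\sum_j\langle\phi^j,v_j\rangle\le\eta/2$. Therefore

$$J^{-1}\sum_j\mathbb E\rho_j\le\eta.$$

Fix $f$ and a list $\mathcal D$ as in Definition 2. Put

$$d=\mathbb E_y\min_{c\in\mathcal D}\|f_y-c\|_1,\qquad\gamma_j=\mathbb E_y\max_{c\in\mathcal D}|\langle\phi^j_y,c\rangle|.$$

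Lemma 3, applied conditionally on the earlier rounds, gives $\mathbb E\gamma_j^2\le\mathbb E\rho_j+15\eta$. Thus $J^{-1}\sum_j\mathbb E\gamma_j\le4\sqrt\eta$. We also have $\langle\phi^j,f\rangle\le\gamma_j+d$ and $-\langle\phi^j,b\rangle\le\rho_j$. It follows that

$$
\mathbb E\langle g-g',f-b\rangle=\frac2J\sum_j\mathbb E\langle\phi^j,f-b\rangle\le8\sqrt\eta+2\eta+2d\le\delta+2d .
$$

Take the infimum over $\mathcal D$. $\square$

**Proof of Theorem 1.** Put $\eta=\epsilon/2$, $K=\lceil\eta^{-2}\rceil$, $\delta=\epsilon/(2r)$ and $b_1=0$. In round $t\le K$, start with $g_{t,0}=h$. For $i=1,\dots,r$, obtain $g_{t,i}$ by applying Lemma 4 to $g_{t,i-1}$, $b_t$ and $B_i$. Then set

$$b_{t+1}=\mathrm{clip}(b_t+\eta g_{t,r}).$$

The output is $\bar b=K^{-1}\sum_{t=1}^Kb_t$.

*Accuracy.* Apply Lemma 4 conditionally at each step and sum over $i$. This gives

$$
\mathbb E\langle h-g_{t,r},f-b_t\rangle\le\epsilon/2+2\sum_i\Delta_{B_i}(f;q,N).
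$$

Proposition 1 gives $K^{-1}\sum_t\langle g_{t,r},f-b_t\rangle\le\epsilon/2$. Averaging the first inequality over $t$ and adding the second proves the accuracy claim.

*Training time.* Let $Z_i$ contain all points of the lists produced so far for $B_i$. For an input $x$, put $Z_i^x=Z_i\cup\{x_{B_i}\}$ and

$$
G_i(x)=Z_1^x\times\dots\times Z_i^x\times Z_{i+1}\times\dots\times Z_r\qquad(0\le i\le r).
$$

The largest grid, $G_r(x)$, has $(r\log(2N)/\epsilon)^{O(r)}$ points. It is closed under replacing block $i$ by a member of $Z_i$.

To evaluate any function constructed so far at $x$, query $h$ on $G_r(x)$. Then tabulate the constructed functions on this grid in order, using (3). Each table entry needs at most one evaluation of a circuit $\Phi$, and these circuits make no queries. The $Kr$ calls to Lemma 4 each request $(nN2^q/\delta)^{O(1)}$ such evaluations. The total time is therefore (4).

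*Prediction without queries.* By (3), the table of $g_{t,i}$ on $G_i(x)$ is determined by the tables of $g_{t,i-1}$ on $G_{i-1}(x)$ and of $b_t$ on $G_r(x)$. The table of $b_{t+1}$ on $G_r(x)$ follows from those of $b_t$ and $g_{t,r}$. By induction, computing $\bar b(x)$ uses $h$ only on $G_0(x)=\prod_iZ_i$. This grid does not depend on $x$. We query it at the end of training and store the answers in the output circuit. $\square$

**Proof of Lemma 5.** Let $f\in\mathcal F$ attain the minimum in (1), and call this minimum $\mathrm{opt}$. Draw a random partition and run Theorem 1 with accuracy $\epsilon/2$. Put $g=\mathrm{sign}(\bar b-\theta)$, where $\theta$ is uniform on $[-1,1]$, so that $\mathbb E_\theta g=\bar b$.

Given a partition satisfying (5), we have $\mathbb E\langle h,g\rangle\ge\langle h,f\rangle-\epsilon$. The error of $g$ equals $(1-\langle h,g\rangle)/2$, so its expectation is at most $\mathrm{opt}+\epsilon/2$. By Markov's inequality, it is at most $\mathrm{opt}+3\epsilon/4$ with probability at least $\epsilon/8$.

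Repeat the whole procedure $O(1/(\pi\epsilon))$ times. Estimate all the resulting errors to within $\epsilon/8$ on fresh samples, and return the candidate with the smallest estimate. $\square$

**Proof of Lemma 6.** Fix a set $Q$ of at most $q$ arguments and assign all the others.

In an ensemble, at most $q$ programs contain nodes of $Q$. For each of their sources, and each edge leaving $Q$, record the first node of $Q$ or sink that is reached. There are at most $3q$ records, each with at most $3s$ possible values. They determine the sum of these programs as a function on $\{\pm1\}^Q$. The other programs contribute a constant, and varying it gives at most $2^q+1$ sign patterns. The total is at most $(3s)^{3q}(2^q+1)\le(6s)^{3q}$.

In a formula with $Q\neq\varnothing$, the paths from $Q$ to the output split at their meeting gates into at most $2q-1$ segments. Each segment computes one of four unary functions, and these choices determine the subfunction. For $Q=\varnothing$ there are at most two subfunctions.

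In a nondeterministic or parity program, take the source and the heads of the edges in $Q$ as starting points. Take the sink and their tails as ending points. For each pair, record the existence, or the parity of the number, of paths avoiding $Q$. These at most $(q+1)^2$ bits determine the subfunction. $\square$

**Proof of Theorem 2.** Fix $1\le r\le s$, and put $L=\lceil\log(2r)\rceil$ and $q=\lceil7s/r\rceil$. If $n\le rL$, query the entire truth table, which has at most $(4r)^r$ entries. Assume now that $n>rL$.

The *load* of a variable is the number of tests that read it. Sort the variables by decreasing load, and divide the first $rL$ into $L$ consecutive batches of size $r$. With probability $(r!/r^r)^L\ge e^{-rL}$, every block receives exactly one variable from each batch. Call its variable from the first batch *special*. A variable in a later batch has load at most the average load of the preceding batch. Hence batches $2,\dots,L$ contribute at most $s/r$ to each block.

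Each remaining variable has load at most $s/(rL)$. By the Chernoff bound, these variables contribute more than $6s/r$ to some block with probability at most $r2^{-6L}\le1/2$. Their placement is independent of that of the batches. Thus, with probability at least $\pi=e^{-rL}/2$, the nonspecial variables of every block have total load at most $q$.

On this event, each subfunction of $f$ on a block depends on at most $q+1$ variables, so it lies in $\mathcal C_{q+1}$. For each value of the special variable there are at most $\nu_F(q)$ possibilities. Consequently

$$\Delta_{B_i}\big(f;q+1,\nu_F(q)^2\big)=0\qquad\text{for all }i.$$

Let $\nu$ be the bound on $\nu_F(q)$ from Lemma 6. Lemma 5, with $f'=f$, gives time $(n\nu2^q)^{O(1)}2^{O(r\lambda)}$. The three rows of the table follow by choosing, respectively,

$$r=\lceil\sqrt s\rceil,\qquad r=\lceil\sqrt{s/\lambda}\rceil,\qquad r=\lceil(s^2/\lambda)^{1/3}\rceil.\qquad\square$$

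**Proof of Lemma 7.** Set

$$
L=\lceil10\log R\rceil,\quad\kappa=\lceil\sqrt L\rceil,\quad\Gamma=2^\kappa,\quad q_0=\lceil336C_0Lr\rceil,\quad q_1=2\Gamma L^2q_0 .
$$

Write $\sigma_j=\mathrm{sign}(\ell_j)$, where $\ell_j$ has weights $w_{jv}$. Let $H_j$ consist of $r$ variables with the largest $|w_{jv}|$, and put

$$
\theta_j=\max\Big\{\min_{v\in H_j}|w_{jv}|,\ \Big(\frac1r\sum_{v\notin H_j}w_{jv}^2\Big)^{1/2}\Big\}.
$$

*Step 1: removing inputs near many thresholds.* Define the slabs

$$
A_{j0}=\{|\ell_j|<7L\theta_j\},\qquad A_{jv}=\{|\ell_j|<7L|w_{jv}|\}\quad(v\in H_j).
$$

Let $Y_0(x)$ count the $j$ with $x\in A_{j0}$. For $v\in[n]$, let $Y_v(x)$ count the $j$ with $v\in H_j$ and $x\in A_{jv}$. Put $Y=Y_0+r^{-1}\sum_{v\in[n]}Y_v$.

Slabs of width zero are empty. For the others, Proposition 2 gives $\Pr[A_{j0}]\le7C_0L/\sqrt r$. It also gives $\Pr[A_{jv}]\le7C_0L/\sqrt t$ when $v$ has the $t$-th largest weight in modulus. Since $s=\epsilon R\le\epsilon r^{3/2}$,

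$$\mathbb EY\le21C_0Ls/\sqrt r\le\epsilon q_0/16.$$

Independently select each $A_{j0}$ with probability $1/q_0$ and each $A_{jv}$ with probability $1/(rq_0)$. Let $\psi$ be the indicator of avoiding all selected slabs. The expected number of selected slabs is $2s/q_0\le q_0$. For each fixed $x$,

$$\Pr[\psi(x)=0]\le Y(x)/q_0,\qquad\Pr[\psi(x)=1]\le e^{-Y(x)/q_0}.$$

By three applications of Markov's inequality, some selection has at most $4q_0$ slabs and satisfies

$$
\Pr_x[\psi=0]\le\epsilon/4,\qquad\Pr_x[\psi=1,\ Y>Lq_0]\le4\cdot2^{-L}. \tag{9}
$$

Fix this selection and put $f'=f\psi$. Then $\|f-f'\|_1\le\epsilon/4$.

*Step 2: a random block.* Let $B$ contain each variable independently with probability $1/r$. Call $B$ *regular* if, for all $j$,

$$|B\cap H_j|\le L,\qquad\sum_{v\in B\setminus H_j}w_{jv}^2\le L\theta_j^2.$$

The second condition is automatic when $\theta_j=0$. Otherwise, after dividing it by $\theta_j^2$, both conditions concern sums of independent $[0,1]$-valued variables with mean at most $1$. Thus $B$ is irregular with probability at most $2s2^{-L}$.

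For regular $B$, call $z\in\{\pm1\}^B$ *typical* if $|\sum_{v\in B\setminus H_j}w_{jv}z_v|\le2L\theta_j$ for all $j$. By Hoeffding's inequality, atypical points have measure at most $2s2^{-L}$.

Call a variable $v$ *heavy at $x$* if $Y_v(x)>\Gamma Lq_0$. Let $Q(x)$ consist of the $j$ such that $x\in A_{j0}$, or $x\in A_{jv}$ for some $v\in B\cap H_j$ that is not heavy at $x$. Call $x$ *good* if $B$ contains at most $\kappa$ variables heavy at $x$ and $|Q(x)|\le q_1$.

Fix $x$ with $Y(x)\le Lq_0$. At most $r/\Gamma$ variables are heavy at $x$. Hence $B$ contains $\kappa$ or more of them with probability at most $\Gamma^{-\kappa}\le2^{-L}$. The sum of $Y_v(x)/(\Gamma Lq_0)$ over the nonheavy $v\in B$ has mean at most $1$, so it exceeds $L$ with probability at most $2^{-L}$. Outside that event, $|Q(x)|\le Lq_0+\Gamma L^2q_0\le q_1$. Together with (9), this gives

$$\Pr_{B,x}[\psi(x)=1,\ x\text{ is not good}]\le6\cdot2^{-L}. \tag{10}$$

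*Step 3: freezing the other tests.* Fix a regular $B$. Let $x=(z,y)$ and $x'=(z',y)$, where $z,z'$ are typical and agree on the variables of $B$ that are heavy at $x$. We claim that $\sigma_j(x')=\sigma_j(x)$ for every $j\notin Q(x)$.

Let $a_j$ be the maximum of $\theta_j$ and the numbers $|w_{jv}|$ for $v\in B\cap H_j$ not heavy at $x$. Since $j\notin Q(x)$, we have $|\ell_j(x)|\ge7La_j$. On the other hand,

$$|\ell_j(x')-\ell_j(x)|\le2La_j+4L\theta_j\le6La_j.$$

If $a_j>0$, the sign is unchanged. If $a_j=0$, the value itself is unchanged. This proves the claim.

*Step 4: approximating a subfunction.* Fix $y$. For each typical $z$ such that $(z,y)$ is good, let $C_z\subseteq\{\pm1\}^B$ be the subcube through $z$ that fixes the variables heavy at $(z,y)$. By Step 3, there is a subfunction $F_z$ of $F$ on $Q(z,y)$ such that

$$
f(z',y)=F_z\big((\sigma_j(z',y))_{j\in Q(z,y)}\big)\qquad\text{for all typical }z'\in C_z. \tag{11}
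$$

Each $C_z$ fixes at most $\kappa$ variables. By Proposition 3, we can retain at most $T=(2+L/\kappa)^{O(\kappa)}=R^{o(1)}$ of these subcubes and lose measure at most $2^{-L}$ from their union.

Define $c_y(z')$ as $\psi(z',y)$ times the right side of (11), using the first retained subcube that contains $z'$. If there is none, put $c_y(z')=0$. Then $c_y(z')=f'(z',y)$ except in the following cases:

- $z'$ is atypical;
- $\psi(z',y)=1$ and $(z',y)$ is not good;
- $z'$ lies in the lost part of the union.

Each slab is a function of two halfspaces, and each variable is a halfspace. Hence $c_y\in\mathcal C_q$ with

$$q=8q_0+T(\kappa+q_1)=R^{2/3+o(1)}.$$

In particular, $q\le R$ for large $R$.

*Step 5: counting the approximations.* Apart from the subcube literals, every halfspace used by $c_y$ corresponds to a set $\{z':\sum_{v\in B}w_{jv}z'_v\ge t\}$ for some $j$ and $t$. For fixed $j$, these sets form a chain under inclusion. Group them by the integer part of $2^L$ times their measure, and choose one representative from each group. There are at most $2^L+1$ representatives. Every set differs from its representative on measure at most $2^{-L}$.

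Replace these halfspaces by their representatives. The resulting $\tilde c_y\in\mathcal C_q$ differs from $c_y$ on measure at most $q2^{-L}$. It is specified by two representatives per selected slab and, for each of at most $T$ subcubes, by:

- its literals, with at most $(2sr+1)^\kappa$ choices, because heavy variables lie in $\bigcup_jH_j$;
- its set $Q$, with at most $(s+1)^{q_1}$ choices;
- its subfunction $F_z$, with at most $(6s)^{3q_1}$ choices;
- its representatives, with at most $(2^L+1)^{q_1}$ choices.

Therefore, as $y$ varies, there are at most $N=2^{O(qL)}$ functions $\tilde c_y$.

All functions involved take values in $[-1,1]$. Adding the probability that $B$ is irregular, the three exceptions in Step 4, and the rounding error gives

$$
\mathbb E_B\Delta_B(f';q,N)\le2(2s+2s+6+1+q)2^{-L}=O(R^{-9}).
$$

Each block of a random partition has the distribution of $B$. Since $r\le R$ and $\epsilon\ge1/R$, Markov's inequality shows that, for large $R$, $2\sum_i\Delta_{B_i}(f';q,N)\le\epsilon/4$ with probability at least $1/2$. With Step 1, this proves (5). $\square$

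**Proof of Theorem 3.** Decreasing $\epsilon$ by at most a constant factor, we may assume that $R=s/\epsilon$ is as large as Lemma 7 requires. If $n<\lceil R^{2/3}\rceil$, query the entire truth table. Otherwise, Lemma 6 verifies the hypothesis of Lemma 7 for ensembles and formulas. Lemma 5 then gives time

$$n^{O(1)}2^{O(q+\log N+r\log R)}=n^{O(1)}2^{R^{2/3+o(1)}}.\qquad\square$$

## References

Aaronson, S., Impagliazzo, R., Moshkovitz, D., 2014. AM with multiple Merlins. CCC.

Bakshi, A., Bostanci, J., Kretschmer, W., Landau, Z., Li, J., Liu, A., O'Donnell, R., Tang, E., 2025. Learning the closest product state. STOC.

Carmosino, M., Impagliazzo, R., Kabanets, V., Kolokolova, A., 2016. Learning algorithms from natural proofs. CCC.

Chen, X., Fatehpuria, A., Patel, S., Servedio, R., 2026. Learning depth-3 circuits with polynomial savings. arXiv:2609.18166.

Coregliano, L., Malliaris, M., 2024. High-arity PAC learning via exchangeability. Preprint.

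Diakonikolas, I., Kane, D., Kontonis, V., Tzamos, C., Zarifis, N., 2024. Agnostically learning multi-index models with queries. FOCS.

*Efficient agnostic learning of DNFs with queries.* arXiv:2612.45248.

Erdős, P., 1945. On a lemma of Littlewood and Offord. Bulletin of the AMS 51, 898–902.

Feller, W., 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Gohberg, I., Krein, M., 1970. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS.

Gopalan, P., Kalai, A., Klivans, A., 2008. Agnostically learning decision trees. STOC.

Gopalan, P., Klivans, A., Meka, R., 2012. Learning functions of halfspaces using prefix covers. COLT.

Hébert-Johnson, Ú., Kim, M., Reingold, O., Rothblum, G., 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML.

Impagliazzo, R., Meka, R., Zuckerman, D., 2012. Pseudorandomness from shrinkage. FOCS.

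Jukna, S., 2012. *Boolean Function Complexity*. Springer.

Kabanets, V., Koroth, S., Lu, Z., Myrisiotis, D., Oliveira, I., 2020. Algorithms and lower bounds for de Morgan formulas of low-communication leaf gates. arXiv:2002.08533.

Kalai, A., Klivans, A., Mansour, Y., Servedio, R., 2008. Agnostically learning halfspaces. SIAM Journal on Computing 37, 1777–1805.

Kane, D., Williams, R., 2016. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. STOC.

Karchmer, A., 2024. Agnostic membership query learning with nontrivial savings: New results and techniques. ALT.

Lovett, S., Wu, K., Zhang, J., 2020. Decision list compression by mild random restrictions. STOC. arXiv:1909.10658.

Nechiporuk, E., 1966. On a Boolean function. Soviet Mathematics Doklady 7, 999–1000.

Oseledets, I., 2011. Tensor-train decomposition. SIAM Journal on Scientific Computing 33, 2295–2317.

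Reichardt, B., 2011. Reflections for quantum query algorithms. SODA.

Servedio, R., Tan, L.-Y., 2017. What circuit classes can be learned with non-trivial savings? ITCS.

*Subexponential-time agnostic learning of halfspace compositions.* arXiv:2612.42369.

Trevisan, L., Tulsiani, M., Vadhan, S., 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC.

Zinkevich, M., 2003. Online convex programming and generalized infinitesimal gradient ascent. ICML.
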